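\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\ind}{\mathbb{I}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\topr}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\cP}{\mathcal{P}}

\title{Optimal estimation of the variance of the Hill estimator
from the order statistics alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The asymptotic variance of the Hill estimator depends on the heterogeneity
and the dependence of the data, which are usually unknown. We prove that it
is consistently estimated by the residual sum of squares of the Zipf plot of
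the $k+1$ largest observations, divided by $\log k$. The observations may
have arbitrary, different distributions and may be weakly dependent. The only
other assumption is that the Hill estimator has the same centered normal limit
along all intermediate sequences up to $k$. For independent heterogeneous data
we also find the exact minimax risk. The ratio of the true variance to the iid
variance is estimated with worst-case mean squared error $(4+o(1))/\log k$,
and no estimator does better.
\end{abstract}

\section{Introduction and main results}

Let $W_1,\ldots,W_n$ be positive random variables, whose joint distribution
may change with $n$, and let $W_{1,n}\le\cdots\le W_{n,n}$ be their order
statistics. For $1\le j<n$, the scaled log-spacings and the Hill estimator
\cite{Hill} are
\[
Z_{j,n}=j(\log W_{n-j+1,n}-\log W_{n-j,n}),\qquad
H_j=\frac1j\sum_{i=1}^j Z_{i,n}.
\]
We fix integers $k=k_n<n$ tending to infinity, and limits are taken as
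$n\to\infty$. Central limit theorems for the Hill estimator typically state
that, for some $\gamma>0$ and $\sigma\ge0$,
\begin{equation}\label{eq:N}\tag{N}
\sqrt{j_n}\,(H_{j_n}-\gamma)\tod\mathcal N(0,\sigma^2)
\quad\text{whenever } j_n\to\infty,\ j_n\le k_n.
\end{equation}

A confidence interval for $\gamma$ requires an estimate of $\sigma$, and
$\sigma$ depends on how the data were generated. For independent identically
distributed (iid) observations with a second-order regularly varying tail,
\eqref{eq:N} holds with $\sigma=\gamma$ if $k$ grows slowly enough, see
\cite[Theorem 3.2.5]{deHaan}.

Kevei and Viharos \cite{KV} introduced the \emph{generalized R\'enyi model},
in which the $Z_{j,n}$ are iid with any fixed distribution on $[0,\infty)$
having mean $\gamma$. There $\sigma^2$ is the variance of this distribution.
They estimate it by the empirical variance of the spacings, and ask when this
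estimate remains valid for iid observations.

For independent observations with different distributions, Einmahl and He
\cite{EH} obtained $\sigma^2=\gamma^2\theta$, where $\theta\in[0,1]$ depends on
the individual distributions; see also Daouia, Hachem and Stupfler \cite{DHS}.
The difficulty is that each of these distributions is observed only once. The
estimator of $\theta$ in Einmahl and He \cite{EH25} requires repeated
observations from each of them.

\smallskip

We show that one function of the upper order statistics estimates $\sigma^2$
in all three settings and well beyond them, and that it is optimal. As in
\cite{KV}, we regard $H_k$ as the sample mean of the spacings. However, we
estimate their long-run variance instead of their marginal variance. Put
\begin{equation}\label{eq:est}
\widehat\sigma_n^2=\frac1{\log k}\sum_{j=1}^k\frac{j}{j+1}(H_j-H_k)^2 .
\end{equation}

Statistics of this form are not new. They are related to the almost sure
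central limit theorem \cite{LP}, and Peligrad and Shao \cite{PS} used them for
means of stationary sequences. The closest earlier result is due to Drees
\cite{Drees}, for stationary $\beta$-mixing time series. From a functional
limit theorem and the ergodic theorem he deduced that essentially the same sum,
restricted to $j_n\le j\le k$ and divided by $\log(k/j_n)$, is consistent for a
suitable sequence $j_n=o(k)$. Our first theorem needs no stationarity, no
functional limit theorem and no cutoff $j_n$. Our second theorem gives the
exact risk and a matching lower bound.

We express weak dependence through Talagrand's convex distance inequality.
Write $W=(W_1,\ldots,W_n)$, and for $x\in(0,\infty)^n$ and
$A\subset(0,\infty)^n$ let
\[
d_T(x,A)=\sup_{g\in[0,\infty)^n,\ |g|=1}\ \inf_{x'\in A}\
\sum_{i=1}^n g_i\,\ind(x_i\ne x_i'),
\]
where $|\cdot|$ is the Euclidean norm. The condition is that, for some $\kappa$
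not depending on $n$, all Borel sets $A$ and all $t>0$,
\begin{equation}\label{eq:T}\tag{T}
P(W\in A)\,P(d_T(W,A)\ge t)\le\exp(-t^2/\kappa).
\end{equation}
\emph{Every} vector with independent components satisfies \eqref{eq:T} with
$\kappa=4$, by Talagrand \cite[Theorem 4.1.1]{Talagrand}. Dependent examples
are listed in Section \ref{sect:examples}.

\begin{theorem}\label{thm:main}
If \eqref{eq:N} and \eqref{eq:T} hold, then $\widehat\sigma_n^2\topr\sigma^2$.
The same is true in the generalized R\'enyi model with
$\var(Z_{1,n})=\sigma^2<\infty$.
\end{theorem}

Thus, for independent data, the variance in \eqref{eq:N} can be estimated
whenever \eqref{eq:N} is true. No separate assumption is made on regular
variation, continuity or moments. The second statement is classical in
substance, and is included because the same formula serves both cases.

Some restriction on the dependence is necessary. If $W_{1,n}=1$ and
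$Z_{j,n}=\max\{0,\gamma+\zeta/(2\sqrt j)\}$ with a single variable
$\zeta\sim\mathcal N(0,\sigma^2)$, then \eqref{eq:N} holds, but no estimator of
$\sigma$ is consistent.

\smallskip

For the optimality result we use a quantitative version of the model in
\cite{EH}. Fix $K\ge2$ and $0<\delta\le1/8$. Let $\cP_n$ be the class of laws
of independent positive $W_1,\ldots,W_n$ with the following property. There are
$c,\gamma>0$ and a symmetric function $R$ on $(0,\infty)^2$, homogeneous of
degree one and with $0\le R(1,1)\le1$, such that the probabilities
$p_i(x)=P(W_i\ge cx^{-\gamma})$ satisfy
\begin{equation}\label{eq:class}
\begin{aligned}
\Big|\sum_{i=1}^n p_i(x)-x\Big|&\le Kx^{1/2-\delta}, && 0<x\le2k,\\
\Big|\sum_{i=1}^n p_i(x)p_i(y)-R(x,y)\Big|&\le Ky^{1-\delta},
&& 1\le x\le y\le2k.
\end{aligned}
\end{equation}
The first line says that the average tail is close to a power law. The
parameter of interest and its estimator are
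\[
\theta=1-R(1,1),\qquad
\widehat\theta_n=\min\{1,\widehat\sigma_n^2/H_k^2\},
\]
with $\widehat\theta_n=1$ if $H_k=0$. By Proposition \ref{prop:clt} below,
$\theta=\sigma^2/\gamma^2$. Suprema over $\cP_n$ include all admissible choices
of $c,\gamma,R$.

\begin{theorem}\label{thm:minimax}
Assume that $k_n/n\to0$. Then, uniformly over $\cP_n$,
\begin{equation}\label{eq:upper}
E(\widehat\theta_n-\theta)^2\le\frac{4\theta^2+o(1)}{\log k}.
\end{equation}
Conversely, for every $t\in(0,1]$,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \log k\ \inf_{\widetilde\theta}\
\sup_{\cP_n:\ \theta\le t}E(\widetilde\theta-\theta)^2\ge4t^2,
\end{equation}
where the infimum is over all measurable functions of $(W_1,\ldots,W_n)$. The
lower bound remains true if $c=\gamma=1$ is known.
\end{theorem}

Hence $\widehat\theta_n$ is asymptotically minimax, constant included,
simultaneously for all $t$. It uses only the $k+1$ largest values, while its
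competitors may use the whole sample.

Section \ref{sect:stat} contains statistical consequences and examples, and
Section \ref{sect:proofs} contains the proofs.

\section{Statistical inference}\label{sect:stat}

\subsection{Confidence intervals and the Zipf plot}

Let $x_\varepsilon$ be the standard normal quantile of order $1-\varepsilon/2$.
Under the conditions of Theorem \ref{thm:main} with $\sigma>0$, the interval
\begin{equation}\label{eq:ci}
\left[H_k-\frac{x_\varepsilon\widehat\sigma_n}{\sqrt k},\
H_k+\frac{x_\varepsilon\widehat\sigma_n}{\sqrt k}\right]
\end{equation}
covers $\gamma$ with probability tending to $1-\varepsilon$. Its length is
asymptotically the same as if $\sigma$ were known.

The estimator has a regression interpretation. For $u=(u_1,\ldots,u_{k+1})$
with average $\bar u$, put $h_j(u)=j^{-1}\sum_{i\le j}u_i-u_{j+1}$. Helmert's
identity, which follows by induction on $k$, is
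\begin{equation}\label{eq:helmert}
\sum_{j=1}^k\frac j{j+1}h_j(u)^2=\sum_{i=1}^{k+1}(u_i-\bar u)^2.
\end{equation}
From now on let
\[
Y_i=\log W_{n-i+1,n},\qquad
e_i=-\sum_{l<i}\frac1l=-\log i-\gamma_E+O(1/i),
\]
where $\gamma_E$ is Euler's constant. Then $h_j(Y)=H_j$ and $h_j(e)=1$.
Therefore the sum in \eqref{eq:est} is the residual sum of squares of the
points $(e_i,Y_i)$, $i\le k+1$, around the best line with slope $H_k$. The
usual $k-1$ degrees of freedom are replaced by $\log k$. In particular, the
coefficient of determination of the log rank--log size regression determines
the correction to the iid standard error.

\begin{corollary}\label{cor:zipf}
Let $r_n$ be the sample correlation of the points $(\log i,Y_i)$, $i\le k+1$.
Under the conditions of Theorem \ref{thm:main},
\[
\frac{k}{\log k}\,(1-r_n^2)\topr\frac{\sigma^2}{\gamma^2}.
\]
\end{corollary}

For iid exponential samples, the logarithmic order of such correlation
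statistics and their limit law go back to Lockhart \cite{Lockhart}.

\subsection{Dependent and heterogeneous data}\label{sect:examples}

In none of the following examples does the statistician need to know the
dependence structure, or which value belongs to which index.

\begin{example}[Local dependence]\label{ex:local}
Let $W_i=f_i(\eta_s:s\in I_i)$, where the $\eta_s$ are independent, each $I_i$
has at most $d$ elements, and each $s$ lies in at most $d$ of the sets $I_i$.
This covers independent clusters of bounded size, finite moving averages and
maxima, and local interactions on a graph of bounded degree.

For a unit vector $g\ge0$ put $g'_s=\sum_{i:s\in I_i}g_i$. Then $|g'|\le d$,
and the $g$-weighted Hamming distance of two values of $W$ is at most the
$g'$-weighted distance of the underlying values of $\eta$. Talagrand's
inequality for $\eta$ gives \eqref{eq:T} with $\kappa=4d^2$.
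\end{example}

\begin{example}[Mixing sequences and random fields]
By Samson \cite{Samson}, \eqref{eq:T} holds for $\phi$-mixing sequences,
stationary or not, with $\kappa$ depending only on a bound for
$\sum_h\sqrt{\phi(h)}$. By Paulin \cite[Theorem 3.3]{Paulin}, it holds with
$\kappa=26.1/(1-\rho)$ if $W$ has a Dobrushin interdependence matrix with
column sums at most $\rho<1$ and row sums at most $1$.
\end{example}

\begin{example}[Heterogeneous scales, cf.~\cite{EH}]\label{ex:scales}
Let $W_i=(\xi_i/i)^\gamma$, where the $\xi_i$ are iid, positive and bounded,
with mean $1$, and let $k/n\to0$. For $c=1$, large $n$ and $x,y\le2k$,
\[
\sum_i p_i(x)=E\lfloor x\xi_1\rfloor,\qquad
\sum_i p_i(x)p_i(y)=E\lfloor\min(x\xi_1,y\xi_2)\rfloor .
\]
So \eqref{eq:class} holds with $R(x,y)=E\min(x\xi_1,y\xi_2)$, and
$\theta=E|\xi_1-\xi_2|/2$ is the Gini coefficient of $\xi_1$. It can thus be
recovered after the indices have been lost.
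\end{example}

The next statement is the central limit theorem of \cite{EH} in the form
needed for our class. We include its short proof.

\begin{proposition}\label{prop:clt}
If the law of $W$ belongs to $\cP_n$, with $\gamma$ and $R$ not depending on
$n$, then \eqref{eq:N} holds with $\sigma^2=\gamma^2\theta$.
\end{proposition}

\subsection{Comparison with the empirical variance of the spacings}

The proposal of \cite{KV}, applied to the upper spacings, is
$s_n^2=k^{-1}\sum_{j\le k}(Z_{j,n}-H_k)^2$. Suppose that the data are iid,
$k/n\to0$, and the quantile function $Q$ satisfies the von Mises condition
$-u\frac{d}{du}\log Q(1-u)\to\gamma$ as $u\downarrow0$. R\'enyi's
representation and the mean value theorem then give
$Z_{j,n}=(\gamma+o_P(1))E_j$ uniformly in $j\le k$, with iid standard
exponentials $E_j$. Hence $s_n^2\topr\gamma^2$, as anticipated in \cite{KV}.
Without smoothness or independence, $s_n^2$ can be inconsistent for $\sigma^2$.

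\begin{example}[Rounding]
Let $W_i=\lfloor1/U_i\rfloor$ with iid uniform $U_i$, and
$k=\lfloor n^{3/5}\rfloor$. Rounding changes $H_j$ by
$O_P(n^{-2/5})=o_P(k^{-1/2})$, uniformly in $j\le k$, so \eqref{eq:N} holds
with $\gamma=\sigma=1$. The number $\nu$ of distinct sample values is at most
$\sqrt n+\#\{i:W_i>\sqrt n\}=O_P(\sqrt n)$. At most $\nu$ spacings are nonzero,
so by the Cauchy--Schwarz inequality $s_n^2\ge(k/\nu-1)H_k^2\topr\infty$.
\end{example}

\begin{example}[Clusters]
Record each of $n/d$ iid strict Pareto variables $d$ times. Then
$Z_{dl,n}=d\gamma E_l$, and the other spacings vanish. Thus
$\sigma^2=d\gamma^2$, whereas $H_k^2\topr\gamma^2$ and
$s_n^2\topr(2d-1)\gamma^2$.
\end{example}

The interval \eqref{eq:ci} is asymptotically exact in both examples. The price
of this generality is slow convergence. For $k=10^4$, the relative error
$2/\sqrt{\log k}$ in \eqref{eq:upper} is about $0.66$. Theorem
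\ref{thm:minimax} shows that the slow rate cannot be avoided without further
information, such as the repeated observations used in \cite{EH25}. Note also
that \eqref{eq:N} presupposes a negligible bias, and that we do not claim
\eqref{eq:T} for general ARMA or GARCH processes.

\section{Proofs}\label{sect:proofs}

Write $S_j=jH_j$ and $T_j=\sqrt j(H_j-\gamma)$, and let $\|\cdot\|_p$ be the
$L^p$ norm. Constants $C$ may change from line to line, but do not depend on
$n$ or on running indices. Inequalities are asserted for large $n$.

For $x\in(0,\infty)^n$ put $N_x(y)=\#\{i:\log x_i>y\}$, and let $N=N_W$ and
$m(y)=EN(y)$. Since $N(y)\le j$ if and only if $y\ge Y_{j+1}$,
\begin{equation}\label{eq:S}
S_j=\int_{-\infty}^\infty N(y)\ind(N(y)\le j)\,dy=\Lambda(Y_{j+1}),
\quad\text{where }\Lambda(y)=\int_y^\infty N(z)\,dz.
\end{equation}

The proof of Theorem \ref{thm:main} has two main steps. We show that tightness
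of the $T_j$ implies moment bounds after a negligible truncation, and then that
logarithmic averages along the Hill plot are concentrated. Concentration
methods were applied to the Hill estimator of iid data by Boucheron and Thomas
\cite{BT}. We begin with a standard consequence of \eqref{eq:T}.

\begin{lemma}\label{lemma:conc}
Assume \eqref{eq:T}.

{\rm(i)} Let $f$ and $g_1,\ldots,g_n\ge0$ be measurable functions such that
$f(x)-f(x')\le\sum_i g_i(x)\ind(x_i\ne x_i')$ for all $x,x'$, and let $\mu$ be
a median of $f(W)$. If $\eta=P(|g(W)|^2>v)\le1/4$, then
\[
P(|f(W)-\mu|\ge t)\le\eta+6\exp(-t^2/(\kappa v)),\qquad t>0.
\]

{\rm(ii)} For all $y$, $\|N(y)-m(y)\|_{32}\le C(1+\sqrt{m(y)})$. The same holds
for the left limits $N(y-)$ and $m(y-)$.
\end{lemma}

\noindent\emph{Proof.}\
(i) If $f(x)\ge s+t$ and $|g(x)|^2\le v$, then
$d_T(x,\{f\le s\})\ge t/\sqrt v$. So
\[
P(f(W)\le s)\,\big(P(f(W)\ge s+t)-\eta\big)\le\exp(-t^2/(\kappa v)).
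\]
Apply this with $s=\mu$ and with $s=\mu-t$.

(ii) With the convention $0/0=0$,
\begin{equation}\label{eq:sqrt}
\Big(\sqrt{N_x(y)}-\sqrt{N_{x'}(y)}\Big)_+
\le\sum_{i=1}^n\frac{\ind(\log x_i>y)}{\sqrt{N_x(y)}}\,\ind(x_i\ne x_i').
\end{equation}
Part (i), with $v=1$ and $\eta=0$, gives $\|\sqrt{N(y)}-\mu\|_{64}\le C$. As
$\|\sqrt{N(y)}\|_2=\sqrt{m(y)}$, we may replace $\mu$ by $\sqrt{m(y)}$. The
claim follows from H\"older's inequality applied to
$N-m=(\sqrt N-\sqrt m)(\sqrt N+\sqrt m)$. It passes to left limits by bounded
convergence.
\qed\medskip

Put $k'=\lfloor k-2k^{5/8}\rfloor$.

\begin{lemma}\label{lemma:trunc}
Assume \eqref{eq:N} and \eqref{eq:T}. There are nonrandom $a=a_n\le b=b_n$ such
that, with
\[
\widetilde S_j=\int_a^bN(y)\ind(N(y)\le j)\,dy,\qquad
\widetilde T_j=\frac{\widetilde S_j-\gamma j}{\sqrt j},
\]
the following hold.
\begin{itemize}
\item[(i)] We have $1<m(y)\le k$ on $[a,b)$, and for every $u>0$ the set
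$\{y\in[a,b):u<m(y)\le2u\}$ has Lebesgue measure at most $C$.
\item[(ii)] $\max_{j\le k'}\|\widetilde T_j\|_4\le C$.
\item[(iii)] $\max_{j\le k'}|S_j-\widetilde S_j|=O_P(1)$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.}\
Since \eqref{eq:N} holds along every sequence, the laws of $T_j$, $J\le j\le k$,
are uniformly close to $\mathcal N(0,\sigma^2)$ in the L\'evy metric when $J$
and $n$ are large. Also $0\le S_j\le S_J$ for $j\le J$. Hence
\begin{equation}\label{eq:tight}
\lim_{x\to\infty}\limsup_{n\to\infty}\max_{j\le k}P(|T_j|>x)=0.
\end{equation}

For real $l\in[1,n)$ let $q_l=\inf\{y:m(y)\le l\}$, so that
$m(q_l)\le l\le m(q_l-)$. The event $Y_{j+1}>q_l$ means $N(q_l)>j$, and the
event $Y_{j+1}<q_l$ means $N(q_l-)\le j$. The function $u\mapsto\sqrt u/(u-j)$
decreases on $(j,\infty)$. So Lemma \ref{lemma:conc} (ii) and Markov's
inequality give
\begin{equation}\label{eq:quant}
\begin{aligned}
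P(Y_{j+1}>q_l)&\le C\big(\sqrt l/(j-l)\big)^{32}, && j>l,\\
P(Y_{j+1}<q_l)&\le C\big(\sqrt l/(l-j)\big)^{32}, && j<l.
\end{aligned}
\end{equation}

Let $k^*=k-k^{5/8}$. Choose a large constant $c_0$, and then a large constant
$l_0$. For $l_0\le l\le k^*$, \eqref{eq:S} and \eqref{eq:quant} show that
$\Lambda(q_l)$ lies between $S_{\lfloor l-c_0\sqrt l\rfloor}$ and
$S_{\lceil l+c_0\sqrt l\rceil}$ with probability at least $7/8$. Both indices
are in $[1,k]$, so by \eqref{eq:tight}
\begin{equation}\label{eq:weak}
P\big(|\Lambda(q_l)-\gamma l|>C\sqrt l\big)\le1/4,\qquad l_0\le l\le k^*.
\end{equation}
We take $a=q_{k^*}$ and $b=q_{l_0}$.

(i) On $[a,b)$ we have $l_0<m(y)\le k^*$. Let $l_0\le l\le l'\le\min(2l,k^*)$.
Then $\Lambda(q_{l'})\ge N(q_l-)(q_l-q_{l'})$. By \eqref{eq:quant},
$N(q_l-)\ge l/2$ with probability at least $1/2$, if $l_0$ is large. By
\eqref{eq:weak}, $\Lambda(q_{l'})\le Cl$ with probability at least $3/4$. These
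two events intersect, so $q_l-q_{l'}\le C$. If the set in (i) is nonempty, it is
contained in $[q_{l'},q_l)$ with $l=\max(u,l_0)$ and $l'=\min(2u,k^*)$.

(ii) Let $l_0\le l\le k^*$ and $\mu_l=\int_{q_l}^bm(y)\,dy$. By Minkowski's
inequality, Lemma \ref{lemma:conc} (ii), and a dyadic decomposition based on
part (i),
\[
\|\Lambda(q_l)-\Lambda(b)-\mu_l\|_{32}
\le C\int_{q_l}^b\sqrt{m(y)}\,dy\le C\sqrt l.
\]
Combine this with \eqref{eq:weak} for $l$ and for $l_0$. With positive
probability, $\Lambda(q_l)-\Lambda(b)$ is within $C\sqrt l$ of both $\mu_l$ and
$\gamma l$. Thus $|\mu_l-\gamma l|\le C\sqrt l$, and
\begin{equation}\label{eq:strong}
\|\Lambda(q_l)-\Lambda(b)-\gamma l\|_{32}\le C\sqrt l.
\end{equation}

Now let $j\le k'$ satisfy $j-j^{5/8}\ge l_0$, and let $1\le x\le j^{1/8}$. Then
$l_\pm=j\pm x\sqrt j$ belong to $[l_0,k^*]$. By \eqref{eq:quant},
$q_{l_+}\le Y_{j+1}\le q_{l_-}$ outside an event of probability $Cx^{-32}$. In
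that case $\widetilde S_j=\Lambda(Y_{j+1})-\Lambda(b)$ lies between the two
values $\Lambda(q_{l_\pm})-\Lambda(b)$. So \eqref{eq:strong} yields
\begin{equation}\label{eq:tail}
P\big(|\widetilde T_j|>(\gamma+1)x\big)\le Cx^{-32},\qquad1\le x\le j^{1/8}.
\end{equation}

For larger deviations a crude bound is enough. For $y\in[a,b)$, Lemma
\ref{lemma:conc} (ii) shows that $\|N(y)\ind(N(y)\le j)\|_8$ is at most $Cm(y)$.
If $m(y)>2j$, it is also at most
$jP(N(y)\le m(y)/2)^{1/8}\le Cj/\sqrt{m(y)}$. Integrating with the help of (i)
gives $\|\widetilde S_j\|_8\le Cj$ for all $j\le k'$. This proves (ii) for
bounded $j$. For the other $j$, \eqref{eq:tail} and the Cauchy--Schwarz
inequality give
\[
E\widetilde T_j^4\le C+\|\widetilde T_j\|_8^4\,
P\big(|\widetilde T_j|>(\gamma+1)j^{1/8}\big)^{1/2}\le C+Cj^2j^{-2}.
\]

(iii) By \eqref{eq:quant}, $P(Y_{k'+1}\ge a)\to1$. On this event
$0\le S_j-\widetilde S_j\le\Lambda(b)$ for all $j\le k'$. Finally,
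$\Lambda(b)\le S_J$ unless $Y_{J+1}>b$. Taking $J$ large and fixed in
\eqref{eq:quant} and using \eqref{eq:tight}, we obtain $\Lambda(b)=O_P(1)$.
\qed\medskip

\begin{lemma}\label{lemma:avg}
Assume \eqref{eq:N} and \eqref{eq:T}, and let $\varphi$ be a Lipschitz
function. There are constants $c_n$ such that
\[
F:=\sum_{j=1}^{k'}\frac{\varphi(\widetilde T_j)}{j+1}
=c_n+O_P\big(\sqrt{\log k}\big).
\]
\end{lemma}

\noindent\emph{Proof.}\
We may assume that the Lipschitz constant is $1$. Regard $F$ as a function of
the sample $x$, and put $u_i(x)=\int_a^b\ind(N_x(y)\ge i)\,dy$. Then
$\widetilde S_j=\sum_{i\le j}u_i-ju_{j+1}$. Since
\[
\sum_{j\ge i}\frac1{(j+1)\sqrt j}+\frac{\sqrt{i-1}}{i}\le\frac3{\sqrt i}
\le6\big(\sqrt i-\sqrt{i-1}\big),
\]
we have the deterministic inequality
\[
|F(x)-F(x')|\le\sum_{i\ge1}\frac{3}{\sqrt i}|u_i(x)-u_i(x')|
\le6\int_a^b\Big|\sqrt{N_x(y)}-\sqrt{N_{x'}(y)}\Big|\,dy .
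\]
Let $F_0(x)=\int_a^b\sqrt{N_x(y)}\,dy$. As $|z|+z=2z_+$, it follows from
\eqref{eq:sqrt} that both $f=F_0$ and $f=(F+6F_0)/12$ satisfy the hypothesis of
Lemma \ref{lemma:conc} (i), with
\[
g_i(x)=\int_a^b\frac{\ind(\log x_i>y)}{\sqrt{N_x(y)}}\,dy.
\]
For these weights
\[
|g(W)|^2=2\iint_{a\le y<z<b}\sqrt{N(z)/N(y)}\,dy\,dz .
\]
The integrand is at most $1$, and $m(y)\ge m(z)>1$. So its expectation is at
most
\[
\sqrt{2m(z)/m(y)}+P\big(N(y)<m(y)/2\big)\le C\sqrt{m(z)/m(y)}.
\]
Lemma \ref{lemma:trunc} (i) now gives
\[
E|g(W)|^2\le C\sum_{0\le s\le s'\le\log_2k}2^{(s-s')/2}\le C\log k.
\]
Apply Lemma \ref{lemma:conc} (i) with $v$ a large multiple of $\log k$. Both
$F_0$ and $F+6F_0$ are within $O_P(\sqrt{\log k})$ of their medians, which
proves the claim.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:main}.}\
Assume \eqref{eq:N} and \eqref{eq:T}. Since $S_j$ is nondecreasing in $j$,
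\eqref{eq:N} for $k'$ and $k$ gives
\begin{equation}\label{eq:last}
\max_{k'\le j\le k}|H_j-\gamma|=O_P(k^{-3/8}).
\end{equation}
Hence $\sum_{k'<j\le k}(H_j-\gamma)^2=O_P(k^{-1/8})$. Moreover
$k(H_k-\gamma)^2=O_P(1)$, and
$\sum_{j\le k'}(S_j-\widetilde S_j)^2/j^2=O_P(1)$ by Lemma \ref{lemma:trunc}
(iii). By the triangle inequality,
\begin{equation}\label{eq:reduce}
\widehat\sigma_n\sqrt{\log k}
=\bigg(\sum_{j=1}^{k'}\frac{\widetilde T_j^2}{j+1}\bigg)^{1/2}+O_P(1).
\end{equation}

Fix $\tau>0$, and take $\varphi(x)=\min(x^2,\tau^2)$ in Lemma \ref{lemma:avg}.
The variables $F/\log k$ are uniformly bounded, so the lemma implies
$(F-EF)/\log k\topr0$. By \eqref{eq:N} and Lemma \ref{lemma:trunc} (iii),
$\widetilde T_{j_n}\tod\zeta\sim\mathcal N(0,\sigma^2)$ for every
$j_n\to\infty$ with $j_n\le k'$. Therefore $EF/\log k\to E\varphi(\zeta)$. By
Lemma \ref{lemma:trunc} (ii),
\begin{equation}\label{eq:rest}
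\frac1{\log k}\sum_{j=1}^{k'}
\frac{E|\widetilde T_j^2-\varphi(\widetilde T_j)|}{j+1}\le\frac C{\tau^2}.
\end{equation}
Letting $\tau\to\infty$, we see that the sum in \eqref{eq:reduce} equals
$(\sigma^2+o_P(1))\log k$, as required.

In the generalized R\'enyi model we use the same argument with
$\widetilde T_j=T_j$ and $k'=k$. For $i<j$, the variable
$T_j-\sqrt{i/j}\,T_i$ is independent of $T_i$. Hence
$|\cov(\varphi(T_i),\varphi(T_j))|\le C\sqrt{i/j}$, and $\var F=O(\log k)$.
Since $ET_j^2=\sigma^2$, the left side of \eqref{eq:rest} converges to
$\sigma^2-E\varphi(\zeta)$, which tends to $0$ as $\tau\to\infty$.
\qed\medskip

\noindent\emph{Proof of Corollary \ref{cor:zipf}.}\
Let $y^\circ,e^\circ,l^\circ$ be the vectors $(Y_i)$, $(e_i)$, $(-\log i)$,
$i\le k+1$, each centered by its average. Then $|e^\circ-l^\circ|=O(1)$. By
\eqref{eq:helmert} and the preceding proof, $|e^\circ|^2\sim k$ and
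$|y^\circ-\gamma e^\circ|^2=(\sigma^2+o_P(1))\log k$. Polarizing
\eqref{eq:helmert} gives
\[
\langle y^\circ-\gamma e^\circ,e^\circ\rangle
=\sum_{j=1}^k\frac j{j+1}(H_j-\gamma)=O_P(\sqrt k).
\]
The last bound follows from Lemma \ref{lemma:trunc} and \eqref{eq:last}, or
from $E|T_j|\le\sigma$ in the generalized R\'enyi model. These three estimates
remain true with $l^\circ$ in place of $e^\circ$. Thus
$|y^\circ|^2/k\topr\gamma^2$, and
\[
|y^\circ|^2(1-r_n^2)=|y^\circ-\gamma l^\circ|^2
-\frac{\langle y^\circ-\gamma l^\circ,l^\circ\rangle^2}{|l^\circ|^2}
=(\sigma^2+o_P(1))\log k .
\]
\qed\medskip

We turn to the class $\cP_n$. The transformation
$W_i\mapsto(W_i/c)^{1/\gamma}$ leaves $\widehat\theta_n$ unchanged, so we assume
$c=\gamma=1$. Let
\[
M(x)=\#\{i:1/W_i\le x\},\qquad
G_i=\frac{M(i)-EM(i)}i,\qquad D_i=Y_i-e_i-\gamma_E .
\]
Then $H_j-1=h_j(D)$. The event $\Omega=\{M(2k)>k\}$ has probability
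$1-O(1/k)$, by Chebyshev's inequality. Write $\|X\|_p'=\|X\ind(\Omega)\|_p$.
Until the end of the proof of \eqref{eq:upper}, constants depend only on $K$
and $\delta$.

\begin{lemma}\label{lemma:lin}
For every law in $\cP_n$ and $i\le k+1$,
\[
\|G_i\|_8\le Ci^{-1/2},\qquad\|D_i-G_i\|_4'\le Ci^{-1/2-\delta}.
\]
\end{lemma}

\noindent\emph{Proof.}\
The first bound is Rosenthal's inequality for independent indicators. Let
$V_i=\exp(-Y_i)=\inf\{x:M(x)\ge i\}$, so that $D_i=-\log(V_i/i)+O(1/i)$. By
\eqref{eq:class}, $P(V_i\le x)\le Cx^{3/8}$ for $x\le1$. As $V_i\le2k$ on
$\Omega$, Chebyshev's inequality gives $P(V_i>x,\Omega)\le C/x$ for $x\ge Ci$.
Thus $\|D_i\|_8'\le C\log(2i)$, which settles bounded $i$.

Let $i$ be large. If $|x-i|\le i^{5/8}$, then $M(x)-M(i)$ has variance at most
$Ci^{5/8}$. We apply Bernstein's inequality to it with deviation
$i^{3/8}\le i^{1/2-\delta}$, and to $M(i)$ with deviation $i^{5/8}/4$. By a
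union bound and \eqref{eq:class}, outside an event of probability $Ci^{-8}$,
\[
|M(i)-i|\le\tfrac12i^{5/8},\qquad
|M(x)-M(i)-(x-i)|\le Ci^{1/2-\delta}
\]
for all integers $x$ with $|x-i|\le i^{5/8}$. Since $M$ is monotone, this gives
$V_i=2i-M(i)+O(i^{1/2-\delta})$. Expanding the logarithm, we get
$|D_i-G_i|\le Ci^{-1/2-\delta}$. By H\"older's inequality, the exceptional event
contributes at most $C\log(2i)/i$ to $\|D_i-G_i\|_4'$.
\qed\medskip

For $i\le j$ we have $\cov(M(i),M(j))=\sum_lp_l(i)(1-p_l(j))$. Hence
\begin{equation}\label{eq:cov}
0\le\cov(M(i),M(j))\le\var M(i)=\theta i+O(i^{1-\delta}).
\end{equation}

\noindent\emph{Proof of Proposition \ref{prop:clt}.}\
Let $j=j_n\to\infty$, $j\le k$. By Lemma \ref{lemma:lin},
$T_j=\sqrt j\,h_j(G)+O_P(j^{-\delta})$. The main term is a sum of independent
centered variables bounded by $C\log j/\sqrt j$. By Lindeberg's theorem, it
remains to find the limit of its variance.

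Put $\Sigma(x,y)=\min(x,y)-R(x,y)$. By \eqref{eq:class} and \eqref{eq:cov}, for
$x,y\in(0,1]$ the quantity $j\cov(G_{\lceil jx\rceil},G_{\lceil jy\rceil})$
converges to $\Sigma(x,y)/(xy)$ and is bounded by $C/\max(x,y)$. Also
$\sqrt j\,\|G_{j+1}-G_j\|_2\to0$. So the variance converges to
\[
\int_0^1\!\!\int_0^1\frac{\Sigma(x,y)}{xy}\,dx\,dy
-2\int_0^1\frac{\Sigma(x,1)}x\,dx+\Sigma(1,1).
\]
The first two terms cancel by symmetry and homogeneity, and
$\Sigma(1,1)=\theta$.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:minimax}, upper bound.}\
By Lemma \ref{lemma:lin}, $\|H_j-1\|_4'\le Cj^{-1/2}$ for $j\le k$, and the
average $\bar D$ of $D_1,\ldots,D_{k+1}$ satisfies
$\|\bar D\|_4'\le Ck^{-1/2}$. Replacing $H_k$ by $1$ in the sum in
\eqref{eq:est} therefore changes it by at most $C$ in the norm $\|\cdot\|_2'$.
By \eqref{eq:helmert}, the resulting sum is $\sum_iD_i^2-(k+1)\bar D^2$. Since
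$\|D_i^2-G_i^2\|_2'\le Ci^{-1-\delta}$, we obtain
\[
\big\|\widehat\sigma_n^2\log k-\Gamma\big\|_2'\le C,
\qquad\text{where }\Gamma=\sum_{i=1}^{k+1}G_i^2.
\]

By \eqref{eq:cov}, $E\Gamma=\theta\log k+O(1)$. For $i\le j$, the joint cumulant
of $(M(i),M(i),M(j),M(j))$ is a sum over the observations, and its $l$th term
is at most $p_l(i)$. Consequently
\[
\cov(G_i^2,G_j^2)\le2\cov(G_i,G_j)^2+\frac{EM(i)}{i^2j^2}
\le\frac{2\theta^2+Ci^{-\delta}}{j^2}.
\]
Summing over $i\le j\le k+1$ and doubling gives
$\var\Gamma\le4\theta^2\log k+C$. Thus
\[
\|\widehat\sigma_n^2-\theta\|_2'\le\frac{2\theta}{\sqrt{\log k}}+\frac C{\log k}.
\]
The event $\Omega\cap\{|H_k-1|\le k^{-1/4}\}$ has probability $1-O(1/k)$. On it,
\[
|\widehat\theta_n-\theta|\le(1+Ck^{-1/4})|\widehat\sigma_n^2-\theta|+Ck^{-1/4},
\]
and elsewhere $|\widehat\theta_n-\theta|\le1$. This proves \eqref{eq:upper}.
\qed\medskip

The likelihood of the order statistics of a heterogeneous sample is a
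permanent, which is hard to analyze in general. For the lower bound we use a
family in which the lack of memory of the exponential distribution makes it
explicit, as in R\'enyi's representation.

\medskip

\noindent\emph{Proof of Theorem \ref{thm:minimax}, lower bound.}\
Fix $\alpha_0\in(0,1)$, $w>0$ and $x_0\ge1$. Let $J_n$ be the interval with
center $\alpha_0$ and radius $w/\sqrt{\log k}$. Constants $C$ now depend only on
$\alpha_0$.

\smallskip
\emph{Step 1: the family.}
For $\alpha\in J_n$ put $c_\alpha=1+1/\alpha$. Let $\xi_1,\xi_2,\ldots$ be iid
with $P(\xi_1\le u)=(u/c_\alpha)^\alpha$, $0\le u\le c_\alpha$. Then $E\xi_1=1$
and $E\min(\xi_1,\xi_2)=2\alpha/(1+2\alpha)$. As the reciprocals of the
observations we take the numbers
\[
\frac i{t\xi_i},\quad i\le\lfloor n/2\rfloor,\qquad\text{and}\qquad
\frac i{1-t},\quad i\le\lceil n/2\rceil,
\]
with every value above $2k$, including $\infty$, replaced by $3k$. Since
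$k/n\to0$, the computation in Example \ref{ex:scales} applies, with
$c=\gamma=1$ and
\[
R(x,y)=tE\min(x\xi_1,y\xi_2)+(1-t)\min(x,y).
\]
The left sides in \eqref{eq:class} are at most $\min(x,2)$ and $2$,
respectively. So this sample and all its permutations belong to $\cP_n$, with
$\theta=\theta(\alpha)=t/(1+2\alpha)\le t$.

Let $P_\alpha$ be the law of the counting process
$L(x)=\#\{i:i/\xi_i\le x\}$, $0<x\le2k$. Its path determines the order
statistics of the sample. Given any estimator, apply it to all permutations of
these order statistics, average the results, and project onto the interval
$\theta(J_n)$. This gives a function $\widetilde\theta$ of $L$ whose risk under
each $P_\alpha$ is at most the maximal risk of the original estimator.
Moreover,
\begin{equation}\label{eq:bounded}
(\widetilde\theta-\theta(\alpha))^2\log k\le16w^2,\qquad\alpha\in J_n.
\end{equation}

\emph{Step 2: a smooth approximation.}
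The variable $i/\xi_i$ has hazard rate $0$ below $i/c_\alpha$ and hazard rate
$\alpha/x$ above it. The latter does not depend on $i$. Hence, in its own
filtration, $L$ has intensity
\[
\lambda_\alpha(x)=\frac\alpha x\big(\lfloor c_\alpha x\rfloor-L(x-)\big)
=1-\alpha U(x)-\frac\alpha x\big(c_\alpha x-\lfloor c_\alpha x\rfloor\big),
\]
where $U(x)=(L(x-)-x)/x\ge-1$. Put
\[
\psi(x)=\min(U(x),1),\qquad
\mu_\alpha(x)=1-\alpha\psi(x)\in[1-\alpha,1+\alpha].
\]
Let $P_\alpha'$ and $Q_\alpha$ be the laws of the counting processes that have
intensity $\mu_\alpha$ on $(x_0,2k]$, and that on $(0,x_0]$ follow $P_\alpha$
and $P_{\alpha_0}$, respectively.

We have $|\lambda_\alpha-\mu_\alpha|\le1/x+U^2$. Under $P_\alpha$, $L(x)$ is a
sum of independent indicators with $|EL(x)-x|\le1$, so $EU(x)^4\le C/x^2$ for
$x\ge1$. By the likelihood formula for counting processes
\cite[Chapter VI]{Bremaud}, the relative entropy of $P_\alpha$ with respect to
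$P_\alpha'$ is
\[
E_{P_\alpha}\int_{x_0}^{2k}
\Big(\lambda_\alpha\log\frac{\lambda_\alpha}{\mu_\alpha}
-\lambda_\alpha+\mu_\alpha\Big)dx
\le E_{P_\alpha}\int_{x_0}^{2k}
\frac{(\lambda_\alpha-\mu_\alpha)^2}{\mu_\alpha}\,dx\le\frac C{x_0}.
\]
The path on $(0,x_0]$ depends on a bounded number of the $\xi_i$, whose law is
continuous in $\alpha$ in total variation by Scheff\'e's lemma. Hence
$\sup_{J_n}d_{TV}(P_\alpha',Q_\alpha)\to0$. With Pinsker's inequality,
\begin{equation}\label{eq:tv}
\limsup_{n\to\infty}\sup_{\alpha\in J_n}d_{TV}(P_\alpha,Q_\alpha)
\le Cx_0^{-1/2}.
\end{equation}

\emph{Step 3: the information bound.}
Up to a factor free of $\alpha$, the likelihood of $Q_\alpha$ is
\[
\exp\Big\{\int_{x_0}^{2k}\log\mu_\alpha\,dL-\int_{x_0}^{2k}\mu_\alpha\,dx\Big\}.
\]
It is smooth in $\alpha$. The score is the martingale integral
$-\int_{x_0}^{2k}(\psi/\mu_\alpha)(dL-\mu_\alpha\,dx)$, whose integrand is
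bounded. With $v(x)=E_{Q_\alpha}(L(x)-x)^2$, the Fisher information therefore
satisfies
\[
I(\alpha)=E_{Q_\alpha}\int_{x_0}^{2k}\frac{\psi^2}{\mu_\alpha}\,dx
\le\frac1{1-\alpha}\int_{x_0}^{2k}\frac{v(x)}{x^2}\,dx.
\]
For $x>x_0$, Dynkin's formula gives
\[
v'(x)=E_{Q_\alpha}\big[\mu_\alpha(x)-2\alpha\psi(x)(L(x-)-x)\big]\le1+\alpha,
\]
because $\psi(x)$ has the sign of $L(x-)-x$. Hence, uniformly on $J_n$,
\[
I(\alpha)\le\Big(\frac{1+\alpha_0}{1-\alpha_0}+o(1)\Big)\log k.
\]

Let $p$ be the cosine-squared density on $J_n$, which vanishes at the endpoints
and has $\int p'^2/p=\pi^2w^{-2}\log k$. The van Trees inequality \cite{GL}
states that
\[
\int E_{Q_\alpha}(\widetilde\theta-\theta(\alpha))^2p(\alpha)\,d\alpha
\ge\frac{\big(\int\theta'p\big)^2}{\int Ip+\int p'^2/p}.
\]
Here $\theta'(\alpha)=-2t/(1+2\alpha)^2$. Using \eqref{eq:bounded} and
\eqref{eq:tv} to return from $Q_\alpha$ to $P_\alpha$, we find that the left
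side of \eqref{eq:lower} is at least
\[
\frac{4t^2}{(1+2\alpha_0)^4}
\Big(\frac{1+\alpha_0}{1-\alpha_0}+\frac{\pi^2}{w^2}\Big)^{-1}
-Cw^2x_0^{-1/2}.
\]
Let $x_0\to\infty$, then $w\to\infty$, and finally $\alpha_0\downarrow0$.
\qed

\end{document}
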